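\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Mean-Field Control Limit for a Diffusion-Aggregation System with Coulomb Interaction and Small Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Chen, Wang and Wang states that weak accumulation points of optimal controls for $N$ Brownian particles with regularized Coulomb interaction are optimal for the parabolic-elliptic Keller-Segel equation. We give a short proof on $\R^d$, $d\ge2$, for an initial density in $W^{1,q}$, $q>d$, which is small in $L^{d/2}$, controls with a prescribed bound in $L^1\cap W^{1,q}$, and a regularization scale $N^{-\beta}$ with $0<\beta<1/(3d+2)$. The proof has three parts. First, a pathwise Gronwall estimate shows that the particle cost is weakly continuous in the control. Second, a single contraction solves the limit equation on the whole time interval. Third, Doob's inequality for each Fourier mode and a stability estimate show that the mollified empirical measure converges to this solution, uniformly in the control. The cost functionals therefore converge uniformly, and the theorem follows.
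\end{abstract}

\section{Introduction}

Mean-field control replaces the optimal control of many interacting agents by the optimal control of one equation for their density. To justify the replacement, one has to show that optimal controls of the particle system accumulate at optimal controls of the equation. Chen, Wang and Wang \cite[Theorem 1.1]{CWW} obtained such a result for attractive Coulomb interaction, where the limit is the Keller-Segel system. The purpose of this paper is to give a simpler proof of their theorem.

We first recall two approaches to the mean-field limit without control, for interactions regularized on an $N$-dependent scale as in Oelschl\"ager \cite{O}. The first compares the particles with independent ones. Lazarovici and Pickl \cite{LP} did this for trajectories, Jabin and Wang \cite{JW} used the relative entropy of the joint laws, and Chen, Holzinger and Huo \cite{CHH} adapted the entropy method to moderate interaction. The proof in \cite{CWW} combines both comparisons. The second is the semigroup approach of Flandoli, Leimbach and Olivera \cite{FLO}, which writes Duhamel's formula for the mollified empirical measure. Olivera, Richard and Toma\v{s}evi\'c \cite{ORT} extended it to singular kernels, including the Coulomb kernel; see also \cite{CRT}. They estimate infinite-dimensional stochastic convolutions and assume initial moments of all orders. They obtain convergence in mean when the drift is cut off, and in probability when it is not. Our treatment of the mean-field limit follows this second approach, and \cite{ORT} is the work closest to it.

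For control problems with regular interaction, the passage to the limit was carried out by Fornasier and Solombrino \cite{FS} in a deterministic setting and by Lacker \cite{L} in a stochastic one. The approach through the Liouville equation taken in \cite{CWW} has since been used for Kuramoto oscillators \cite{CWZ} and for swarming on the sphere \cite{JK}. We know of no other proof of the theorem of \cite{CWW}.

Throughout, we fix $d\ge2$, $T>0$, $\chi\in\R$, exponents $d<q<\infty$ and $2<r<\infty$, and $0\le l\in L^r(0,T)$. We write $\|\cdot\|_m$ for the norm of $L^m(\R^d)$. The admissible controls are
\[
\X=\big\{f\in L^r(0,T;W^{1,q}(\R^d)):\ \|f(t)\|_{W^{1,q}\cap L^1}\le l(t)\ \text{for a.e. }t\big\}.
\]
This set is bounded, convex and, by Fatou's lemma, closed in the separable reflexive space $L^r(0,T;W^{1,q})$. It is therefore compact and metrizable in the weak topology of that space.

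\subsection{The particle control problem}

Let $\Phi$ be the fundamental solution of $-\Delta$. Let $j$ be a smooth probability density supported in the unit ball, and $j_\varepsilon=\varepsilon^{-d}j(\cdot/\varepsilon)$. The force, its truncation and its regularization are
\begin{equation}\label{kernel}
K(x)=\chi\nabla\Phi(x)=-\frac{\chi\,x}{|\mathbb S^{d-1}|\,|x|^d},\qquad
\widetilde K(x)=K(x)\min\Big\{1,\frac{|x|}{2\varepsilon}\Big\}^{d-1},\qquad
K_\varepsilon=j_\varepsilon*\widetilde K.
\end{equation}
Thus $K_\varepsilon$ is the kernel $\chi\nabla\widetilde\Phi_\varepsilon$ of \cite{CWW}.\footnote{Formula (1.1) of \cite{CWW} gives the truncated potential the sign opposite to that of $\Phi$. We use the sign for which the two forces agree on $|x|\ge2\varepsilon$, as is done in Lemma 5.5 there.}
For $f\in\X$ the particles solve
\begin{equation}\label{SDE}
\mathrm dX_n=K_\varepsilon*(\mu_N-f)(t,X_n)\dd t+\sqrt2\dd W_n,\qquad \mu_N=\mu_N[f]=\frac1N\sum_{n=1}^N\delta_{X_n}.
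\end{equation}
The $W_n$ are independent Brownian motions, and the $X_n(0)$ are i.i.d.\ with density $\rho_0$ and independent of them. The kernel $K_\varepsilon$ is bounded and Lipschitz, so the integral form of \eqref{SDE} has a unique solution path by path. Given a target $z\in L^1\cap L^p$ with $2\le p<\infty$, the cost is
\[
J_N(f)=\E\int_0^T\Big(\|j_\varepsilon*\mu_N[f]-z\|_p+\langle f,\mu_N[f]\rangle\Big)\dd t.
\]

\subsection{The PDE control problem and the main result}

The limit equation, understood in the sense of distributions, is
\begin{equation}\label{PDE}
\partial_t\rho=\Delta\rho-\nabla\cdot\big(\rho\,K*(\rho-f)\big),\qquad \rho(0)=\rho_0.
\end{equation}
If $\rho[f]$ denotes its solution, the corresponding cost is
\[
J(f)=\int_0^T\Big(\|\rho[f]-z\|_p+\langle f,\rho[f]\rangle\Big)\dd t.
\]

\begin{theorem}\label{main}
Let $\rho_0\in W^{1,q}(\R^d)$ be a probability density.
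\begin{enumerate}
\item[(i)] For all $N\ge1$ and $\varepsilon>0$, the functional $J_N$ has a minimizer in $\X$.
\item[(ii)] There is $\Theta>0$, depending only on $d,q,r,\chi,T$ and $\|l\|_{L^r}$, such that if
\begin{equation}\label{small}
\|\rho_0\|_{d/2}^{d/2}\le\Theta,
\end{equation}
then for every $f\in\X$ equation \eqref{PDE} has a unique solution $\rho[f]\in L^\infty(0,T;L^{d/2}\cap W^{1,q})$. It is a probability density at each time.
\item[(iii)] Assume \eqref{small}, and let $\varepsilon=N^{-\beta}$ with $0<\beta<\beta_*:=1/(3d+2)$. Then
\begin{equation}\label{uniform}
\lim_{N\to\infty}\ \sup_{f\in\X}|J_N(f)-J(f)|=0.
\end{equation}
If $f_N$ minimizes $J_N$, then $(f_N)$ has weak accumulation points, and each of them minimizes $J$ over $\X$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.1]{CWW}, which also assumes $r>1+d/2$ and a finite second moment of $\rho_0$. The conditions in the proof of Proposition 4.2 there force $\beta<1/(4d)\le\beta_*$, so all exponents treated there are covered. We have not optimized $\beta_*$; without control, a larger range is reached in \cite{ORT}. Our $\Theta$ is given in \eqref{theta}. For $d=2$, condition \eqref{small} asks that $|\chi|$ be small. Smallness is used only to construct solutions with the bound \eqref{M}, and (iii) holds whenever such solutions exist.
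\end{remark}

\subsection{Discussion and outline}

The proof has four steps, one in each of Sections \ref{secN}--\ref{secproof}.
\begin{enumerate}
\item \emph{The particle problem.} The noise is additive, so weak continuity of $J_N$ reduces to continuous dependence for an ordinary differential equation, in the spirit of \cite{FS}. This replaces the compactness analysis of the Liouville equation.
\item \emph{The limit equation.} We use the time-weighted norms of Kato \cite{K} and absorb the control into an exponential weight. One contraction on $[0,T]$ replaces local existence, energy estimates and continuation. Without control, existence for small critical data is classical \cite{CPZ,LR}.
\item \emph{The mean-field limit.} As in \cite{FLO,ORT}, we insert $j_\varepsilon*\mu_N$ into Duhamel's formula. The error is automatically bounded in $L^1$, so it has to be small only in $L^\infty$. For this, Doob's inequality for scalar martingales suffices. We need no intermediate equation, coupling, relative entropy, spatial moments or Banach-space stochastic calculus.
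\item \emph{The minimizers.} By \eqref{uniform}, $J$ inherits weak continuity from the $J_N$. This removes the need for compactness of $f\mapsto\rho[f]$, which is Lemma 5.2 of \cite{CWW}.
\end{enumerate}
Only textbook results are used without proof. The inequalities needed for the kernels are collected in the Appendix. Constants $C$ may depend on the fixed data, but not on $f$, $N$, $\varepsilon$ or the sample point. We put $\alpha=\min\{\frac12,1-\frac dq\}$ and use Morrey's inequality in the form
\begin{equation}\label{morrey}
\|g\|_\infty\le C\|g\|_{W^{1,q}},\qquad |g(x)-g(y)|\le C\|g\|_{W^{1,q}}\min\{1,|x-y|\}^\alpha .
\end{equation}

\section{Optimal control of the $N$-particle system}\label{secN}

In this section $N$ and $\varepsilon$ are fixed.

\begin{proposition}\label{cont}
The functional $J_N$ is weakly continuous on $\X$.
\end{proposition}

\begin{proof}
Let $f_k\rightharpoonup f$ in $\X$. Let $X^k$ and $X$ be the corresponding solutions of \eqref{SDE}, with the same initial data and Brownian motions, and fix a sample point. Put
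\[
Y_k(t)=\max_n|X_n^k(t)-X_n(t)|,\qquad
e_k(t)=\max_n\Big|\int_0^tK_\varepsilon*(f_k-f)(s,X_n(s))\dd s\Big|.
\]
Then $e_k\le2\|K_\varepsilon\|_\infty\|l\|_{L^1}$, and $e_k(t)\to0$ for each $t$. Indeed, the part of $K_\varepsilon$ in $\{|x|\le R\}$ contributes a fixed bounded linear functional of $f_k-f$. The remaining part contributes at most $2\|l\|_{L^1}\sup_{|x|>R}|K_\varepsilon(x)|$, which vanishes as $R\to\infty$. If $L$ is the Lipschitz constant of $K_\varepsilon$, subtracting the equations gives
\[
Y_k(t)\le e_k(t)+L\int_0^t(2+l(s))Y_k(s)\dd s.
\]
By Gronwall's inequality and dominated convergence, $Y_k(t)\to0$ for each $t$.

The quantity $\|j_\varepsilon*\mu_N-z\|_p$ is a bounded continuous function of the positions, so the first part of the cost converges. For the second part, \eqref{morrey} gives
\[
\Big|\int_0^T\big(f_k(t,X_n^k)-f(t,X_n)\big)\dd t\Big|
\le C\int_0^Tl\,\min\{1,Y_k\}^\alpha\dd t+\Big|\int_0^T(f_k-f)(t,X_n)\dd t\Big|\longrightarrow0,
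\]
since the last integral is again a bounded linear functional of $f_k-f$. The left side is at most $C\|l\|_{L^1}$, so its expectation also tends to zero.
\end{proof}

\section{Solutions of the diffusion-aggregation equation}\label{secPDE}

In this section we construct $\rho[f]$, prove its regularity, and show that approximate solutions stay close to it. Set
\[
a=\tfrac{2d}3,\qquad V=L^a\cap L^\infty,\qquad \|v\|_V=\|v\|_a+\|v\|_\infty .
\]
Note that $\|f(t)\|_V\le Cl(t)$ for $f\in\X$. Define
\[
\D F(t)=\int_0^t\nabla\cdot e^{(t-s)\Delta}F(s)\dd s,\qquad
\Gamma v=e^{t\Delta}\rho_0-\D\big(v\,K*(v-f)\big).
\]
By uniqueness of bounded solutions of the heat equation, $\rho\in L^\infty(0,T;V)$ solves \eqref{PDE} if and only if $\rho=\Gamma\rho$. We always take the representative for which this holds at every time. We shall use the identity
\begin{equation}\label{diff}
\Gamma v-\Gamma w=-\D\big((v-w)\,K*(v-f)+w\,K*(v-w)\big).
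\end{equation}
The heat kernel $G_t$ satisfies $\|\nabla G_t\|_1=Ct^{-1/2}$ and $\|\nabla G_t\|_{2d/(2d-1)}=Ct^{-3/4}$. Young's and H\"older's inequalities, with $\|K*w\|_{2d}\le C\|w\|_a$ from Lemma \ref{K}, give
\begin{align}
\|\D F(t)\|_m&\le C\int_0^t(t-s)^{-1/2}\|F(s)\|_m\dd s,&&1\le m\le\infty,\label{D1}\\
\|\D(v\,K*w)(t)\|_m&\le C\int_0^t(t-s)^{-3/4}\|v(s)\|_m\|w(s)\|_a\dd s,&&m\in\{a,\infty\}.\label{D2}
\end{align}
The exponents in \eqref{D2} are admissible because $\frac1a+\frac1{2d}=\frac2d\le1$. Finally, put
\[
\Lambda(t,s)=(t-s)^{-1/2}(1+l(s)).
\]
Since $r>2$, H\"older's inequality gives $\int_0^t\Lambda(t,s)\dd s\le C$.

\begin{lemma}\label{gronwall}
As $\lambda\to\infty$,
\[
\kappa(\lambda):=\sup_{0<t\le T}\int_0^te^{-\lambda(t-s)}(t/s)^{1/4}\Lambda(t,s)\dd s\longrightarrow0 .
\]
Consequently, if $\tau\le T$, $c_1,c_2\ge0$, and a bounded measurable $y\ge0$ satisfies $y(t)\le c_1+c_2\int_0^t\Lambda(t,s)y(s)\dd s$ on $[0,\tau]$, then $y\le C(c_2)\,c_1$ on $[0,\tau]$.
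\end{lemma}

\begin{proof}
Let $\gamma=\frac12(\frac12-\frac1r)$ and $r'=\frac r{r-1}$, so that $(\frac12+\gamma)r'<1$. By $e^{-x}\le x^{-\gamma}$ and H\"older's inequality, the integral is at most
\[
\lambda^{-\gamma}\|1+l\|_{L^r}\Big(\int_0^t(t-s)^{-(\frac12+\gamma)r'}(t/s)^{r'/4}\dd s\Big)^{1/r'}=C(t/\lambda)^\gamma .
\]
For the second claim choose $\lambda$ with $c_2\kappa(\lambda)\le\frac12$. Then $\bar y=\sup_{t\le\tau}e^{-\lambda t}y(t)$ satisfies $\bar y\le c_1+\bar y/2$, and so $y\le2e^{\lambda T}c_1$.
\end{proof}

\subsection{Existence on the whole time interval}

\begin{proposition}\label{exist}
There is $\Theta>0$, depending only on $d,q,r,\chi,T,\|l\|_{L^r}$, such that under \eqref{small} equation \eqref{PDE} has a solution $\rho[f]$ for every $f\in\X$, and
\begin{equation}\label{M}
M:=\sup_{f\in\X}\ \sup_{0\le t\le T}\|\rho[f](t)\|_V<\infty .
\end{equation}
\end{proposition}

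\begin{proof}
For measurable functions $v$ on $(0,T]\times\R^d$, consider the two norms
\[
\cN_1(v)=\sup_te^{-\lambda t}t^{1/4}\|v(t)\|_a,\qquad \cN_2(v)=\sup_te^{-\lambda t}\|v(t)\|_V.
\]
Lemma \ref{K} gives $\|K*f(s)\|_\infty\le Cl(s)$. By \eqref{D1} and Lemma \ref{gronwall} we can fix $\lambda$ so large that
\[
\cN_i\big(\D(v\,K*f)\big)\le C\kappa(\lambda)\cN_i(v)\le\tfrac14\cN_i(v),\qquad i=1,2.
\]
The quantities $t^{1/4}\int_0^t(t-s)^{-3/4}s^{-1/2}\dd s$ and $\int_0^t(t-s)^{-3/4}s^{-1/4}\dd s$ are finite and independent of $t$. Hence \eqref{D2} gives, with $A=Ce^{\lambda T}$,
\[
\cN_i\big(\D(v\,K*w)\big)\le A\,\cN_i(v)\,\cN_1(w),\qquad i=1,2.
\]
The numbers $\lambda$ and $A$ depend only on the parameters in the statement. Set
\begin{equation}\label{theta}
\Theta=(8A)^{-d/2},\qquad
\mathbb Y=\Big\{v:\ \cN_1(v)\le\frac1{4A},\ \ \cN_2(v)\le2\|\rho_0\|_V\Big\}.
\end{equation}
Closed balls of $V$ are closed in $L^a$, so $\mathbb Y$ is complete for the distance given by $\cN_1$. By Young's inequality and \eqref{small},
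\[
\cN_1(e^{t\Delta}\rho_0)\le\|\rho_0\|_{d/2}\le\frac1{8A},\qquad \cN_2(e^{t\Delta}\rho_0)\le\|\rho_0\|_V.
\]
For $v,w\in\mathbb Y$, the preceding bounds and \eqref{diff} yield
\[
\cN_i(\Gamma v)\le\cN_i(e^{t\Delta}\rho_0)+\tfrac12\cN_i(v),\qquad \cN_1(\Gamma v-\Gamma w)\le\tfrac34\cN_1(v-w).
\]
Thus $\Gamma$ is a contraction of $\mathbb Y$ into itself. Its fixed point solves \eqref{PDE}, and $M\le2e^{\lambda T}\|\rho_0\|_V$.
\end{proof}

\subsection{Regularity and stability}

From here to the end of Section \ref{secMF} we assume \eqref{small} and write $\rho=\rho[f]$.

\begin{lemma}\label{reg}
We have $\rho\in L^\infty(0,T;W^{1,q})$.
\end{lemma}

\begin{proof}
Since $a<q$, \eqref{M} bounds $\|\rho(t)\|_q$. Write $\nabla_hg=g(\cdot+h)-g$ and $w=K*(\rho-f)$. Lemma \ref{K} gives $\|w\|_\infty+\|\nabla w\|_q\le C(1+l)$, and therefore
\[
\|\nabla_h(\rho w)\|_q\le\|w\|_\infty\|\nabla_h\rho\|_q+M|h|\,\|\nabla w\|_q\le C(1+l)\big(\|\nabla_h\rho\|_q+|h|\big).
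\]
Applying $\nabla_h$ to $\rho=\Gamma\rho$ and using \eqref{D1} and $\rho_0\in W^{1,q}$, we obtain
\[
\|\nabla_h\rho(t)\|_q\le C|h|+C\int_0^t\Lambda(t,s)\|\nabla_h\rho(s)\|_q\dd s.
\]
Lemma \ref{gronwall} gives $\|\nabla_h\rho(t)\|_q\le C|h|$ for all $h$ and $t$. Hence $\|\nabla\rho(t)\|_q\le C$.
\end{proof}

\begin{lemma}\label{stab}
Let $\tau\le T$, and let $u$ be measurable with $\|u(t)\|_V\le M'$ on $[0,\tau]$. Then
\[
\sup_{t\le\tau}\|u(t)-\rho(t)\|_V\le C(M')\sup_{t\le\tau}\|u(t)-\Gamma u(t)\|_V.
\]
In particular, $\rho$ is the only solution of \eqref{PDE} in $L^\infty(0,T;V)$.
\end{lemma}

\begin{proof}
We have $u-\rho=(u-\Gamma u)+(\Gamma u-\Gamma\rho)$. By \eqref{diff}, \eqref{D1} and Lemma \ref{K},
\[
\|(\Gamma u-\Gamma\rho)(t)\|_V\le C(M')\int_0^t\Lambda(t,s)\|u(s)-\rho(s)\|_V\dd s.
\]
Now apply Lemma \ref{gronwall}.
\end{proof}

\section{The mean-field limit, uniformly in the control}\label{secMF}

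In this section we apply Lemma \ref{stab} to the mollified empirical measure. Let $0<\varepsilon\le1$ and $f\in\X$, and put
\[
u=j_\varepsilon*\mu_N,\qquad b=K_\varepsilon*(\mu_N-f),\qquad F=j_\varepsilon*(b\mu_N),\qquad
Z=u-e^{t\Delta}(j_\varepsilon*\rho_0)+\D F.
\]
These are defined path by path, and each $u(t)$ is a probability density. By definition,
\begin{equation}\label{residual}
u-\Gamma u=Z+e^{t\Delta}(j_\varepsilon*\rho_0-\rho_0)+\D\big(u\,K*(u-f)-F\big).
\end{equation}

\subsection{Estimates of the error terms}

The first lemma is the only place where stochastic calculus is used.

\begin{lemma}\label{noise}
There is a random variable $\zeta$ such that $\sup_{t\le T}\|Z(t)\|_\infty\le\zeta$ and $\E\zeta^2\le CN^{-1}\varepsilon^{-2d-2}$.
\end{lemma}

\begin{proof}
Write $\hat\nu(\xi)=\int e^{-i\xi\cdot x}\nu(\mathrm dx)$, and define the following continuous function of $(t,\xi)$:
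\[
S(t,\xi)=\hat\mu_N(t,\xi)-\hat\rho_0(\xi)+\int_0^t\Big(|\xi|^2\hat\mu_N+i\xi\cdot\widehat{b\mu_N}\Big)(s,\xi)\dd s.
\]
For each $\xi$, It\^o's formula gives
\[
S(t,\xi)=\frac1N\sum_{n=1}^N\big(e^{-i\xi\cdot X_n(0)}-\hat\rho_0(\xi)\big)-\frac{i\sqrt2}N\sum_{n=1}^N\int_0^te^{-i\xi\cdot X_n}\,\xi\cdot\mathrm dW_n.
\]
This is a martingale. By independence, It\^o's isometry and Doob's $L^2$ inequality, its maximum $S^*(\xi)=\sup_{t\le T}|S(t,\xi)|$ satisfies
\[
\E\,S^*(\xi)^2\le4\,\E|S(T,\xi)|^2\le\frac4N\big(1+2T|\xi|^2\big).
\]
On the other hand, $Z(t)\in L^1$, and the definition of $Z$ gives $\hat Z(t,\xi)+|\xi|^2\int_0^t\hat Z(s,\xi)\dd s=\hat j(\varepsilon\xi)S(t,\xi)$. Solving this linear equation, we find
\[
\hat Z(t,\xi)=\hat j(\varepsilon\xi)\Big(S(t,\xi)-\int_0^t|\xi|^2e^{-(t-s)|\xi|^2}S(s,\xi)\dd s\Big).
\]
This is the usual integration by parts formula for a stochastic convolution (cf.\ \cite{DZ}), applied to one mode. It shows that $|\hat Z(t,\xi)|\le2|\hat j(\varepsilon\xi)|S^*(\xi)$. By Fourier inversion we may take $\zeta=2(2\pi)^{-d}\int|\hat j(\varepsilon\xi)|S^*(\xi)\dd\xi$. Minkowski's inequality and the rapid decay of $\hat j$ give
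\[
(\E\zeta^2)^{1/2}\le CN^{-1/2}\int_{\R^d}|\hat j(\varepsilon\xi)|(1+|\xi|)\dd\xi\le CN^{-1/2}\varepsilon^{-d-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{flux}
For a.e.\ $t$ we have the pointwise bound
\[
|F-u\,K*(u-f)|\le C\varepsilon^{1/2}\big(\|u\|_{2d}+\|f\|_{2d}\big)\,u.
\]
\end{lemma}

\begin{proof}
At the point $x$, the difference equals
\[
\int j_\varepsilon(x-y)\big[b(y)-K*(u-f)(x)\big]\mu_N(\mathrm dy),
\]
and $b(y)=\widetilde K*u(y)-\int j_\varepsilon(y')\,\widetilde K*f(y-y')\dd y'$. On the supports of the mollifiers, both $y$ and $y-y'$ lie within $2\varepsilon$ of $x$. Lemma \ref{trunc} therefore bounds the bracket by $C\varepsilon^{1/2}(\|u\|_{2d}+\|f\|_{2d})$.
\end{proof}

\subsection{Convergence in $L^\infty$}

\begin{proposition}\label{limit}
Assume \eqref{small}, and let $\varepsilon=N^{-\beta}$ with $0<\beta<1/(3d+2)$. Then
\[
\sigma_N:=\sup_{f\in\X}\ \sup_{t\le T}\ \E\big\|j_\varepsilon*\mu_N[f](t)-\rho[f](t)\big\|_\infty\longrightarrow0\qquad\text{as }N\to\infty.
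\]
\end{proposition}

\begin{proof}
Put $\eta=\zeta+\varepsilon^\alpha$. In the first two steps the sample point is fixed.

{\it Step 1.} Suppose that $\eta\le1$ and that $\|u(t)\|_\infty\le M+1$ on $[0,\tau]$. Since $\|u(t)\|_1=1$, all Lebesgue norms of $u(t)$ are then at most $M+1$. We estimate the three terms of \eqref{residual} by Lemma \ref{noise}, by \eqref{morrey}, and by Lemma \ref{flux} with \eqref{D1}. For $t\le\tau$ this gives
\[
\|(u-\Gamma u)(t)\|_\infty\le\zeta+C\varepsilon^\alpha+C\varepsilon^{1/2}\int_0^t\Lambda(t,s)\dd s\le C\eta.
\]
Directly from the definition of $\Gamma$, \eqref{D1} and Lemma \ref{K}, we also have
\[
\|(u-\Gamma u)(t)\|_1\le2+C\int_0^t\Lambda(t,s)\dd s\le C.
\]
As $1-\frac1a\ge\frac14$, interpolation yields $\|(u-\Gamma u)(t)\|_V\le C\eta^{1/4}$. By Lemma \ref{stab},
\begin{equation}\label{close}
\sup_{t\le\tau}\|u(t)-\rho(t)\|_\infty\le C_1\eta^{1/4},
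\end{equation}
where $C_1$ is deterministic and independent of $\tau$, $f$ and $N$. For $\tau=0$ and $\eta\le1$, this bound follows from \eqref{residual} without any assumption on $u(0)$.

{\it Step 2.} Fix $\eta_0\in(0,1]$ with $C_1\eta_0^{1/4}\le\frac12$, and suppose that $\eta\le\eta_0$. The function $t\mapsto\|u(t)\|_\infty$ is continuous, and its initial value is at most $M+\frac12$. If it reached $M+1$ at a first time $\tau$, then \eqref{close} would give $\|u(\tau)\|_\infty\le M+\frac12$, a contradiction. Hence \eqref{close} holds with $\tau=T$.

{\it Step 3.} Let $N$ be so large that $\varepsilon^\alpha\le\eta_0/2$. If $\eta>\eta_0$, then $\zeta>\eta_0/2$, and we use the trivial bound $\|u-\rho\|_\infty\le\|j_\varepsilon\|_\infty+M\le C\varepsilon^{-d}$. In either case,
\[
\sup_{t\le T}\|u(t)-\rho(t)\|_\infty\le C_1(\zeta+\varepsilon^\alpha)^{1/4}+C\varepsilon^{-d}\zeta^2.
\]
By Lemma \ref{noise}, $\E\zeta^2\le\varepsilon^{-d}\,\E\zeta^2\le CN^{(3d+2)\beta-1}\to0$, uniformly in $f$. Taking expectations and using Jensen's inequality completes the proof.
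\end{proof}

\section{Proof of Theorem \ref{main}}\label{secproof}

\begin{proof}[Proof of (i)]
By Proposition \ref{cont}, $J_N$ is weakly continuous on the weakly compact set $\X$.
\end{proof}

\begin{proof}[Proof of (ii)]
Proposition \ref{exist} and Lemma \ref{reg} give a solution $\rho\in L^\infty(0,T;V\cap W^{1,q})$. By Proposition \ref{limit}, each $\rho(t)$ is a limit in $L^\infty$ of probability densities. Hence $\rho(t)\ge0$, and $\|\rho(t)\|_1\le1$ by Fatou's lemma. We may now integrate $\rho=\Gamma\rho$ over $\R^d$, which gives $\|\rho(t)\|_1=1$. By interpolation, $\rho\in L^\infty(0,T;L^{d/2})$. Uniqueness follows from Lemma \ref{stab}, because $L^{d/2}\cap W^{1,q}\subset V$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $f\in\X$, $u=j_\varepsilon*\mu_N[f]$ and $\rho=\rho[f]$. Since $\|u-\rho\|_1\le2$, we have
\[
\big|\,\|u-z\|_p-\|\rho-z\|_p\big|\le\|u-\rho\|_p\le2^{1/p}\|u-\rho\|_\infty^{1-1/p}.
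\]
By \eqref{morrey} and $\|f(t)\|_1\le l(t)$,
\[
|\langle f,\mu_N-\rho\rangle|\le|\langle f,\mu_N-u\rangle|+|\langle f,u-\rho\rangle|\le l(t)\big(C\varepsilon^\alpha+\|u-\rho\|_\infty\big).
\]
Jensen's inequality and Proposition \ref{limit} now give
\[
R_N:=\sup_{f\in\X}|J_N(f)-J(f)|\le C\big(\sigma_N^{1-1/p}+\sigma_N+\varepsilon^\alpha\big)\longrightarrow0,
\]
which is \eqref{uniform}. Thus $J$ is a uniform limit of weakly continuous functions on $\X$, and is itself weakly continuous.

Let $f_N$ minimize $J_N$. Weak accumulation points exist because $\X$ is weakly compact. For every $g\in\X$,
\[
J(f_N)\le J_N(f_N)+R_N\le J_N(g)+R_N\le J(g)+2R_N.
\]
Passing to the limit along any subsequence with $f_{N_k}\rightharpoonup\overline f$, we obtain $J(\overline f)\le J(g)$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{proposition}{0}

We record the properties of the kernels \eqref{kernel} used above. Recall that $a=2d/3$ and $V=L^a\cap L^\infty$.

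\begin{lemma}\label{K}
For $v\in V$,
\[
\|K*v\|_\infty\le C\|v\|_V,\qquad \|K*v\|_{2d}\le C\|v\|_a,\qquad \|\nabla(K*v)\|_q\le C\|v\|_q\le C\|v\|_V.
\]
\end{lemma}

\begin{proof}
The kernel $K$ is integrable on the unit ball. Since $1<a<d$, it belongs to $L^{a/(a-1)}$ outside that ball. H\"older's inequality gives the first bound. The second is the case $m=a$ of the Hardy-Littlewood-Sobolev inequality $\||x|^{1-d}*v\|_{md/(d-m)}\le C\|v\|_m$, $1<m<d$. The third is the case $m=q$ of the Calder\'on-Zygmund inequality $\|\nabla(\nabla\Phi*v)\|_m\le C\|v\|_m$, $1<m<\infty$. Both can be found in \cite[Chapters II, III and V]{S}.
\end{proof}

\begin{lemma}\label{trunc}
For $g\in V$, $x\in\R^d$ and $|h|\le2\varepsilon$,
\[
|\widetilde K*g(x+h)-K*g(x)|\le C\varepsilon^{1/2}\|g\|_{2d}.
\]
\end{lemma}

\begin{proof}
By H\"older's inequality it suffices to prove $\|\widetilde K(\cdot+h)-K\|_m\le C\varepsilon^{1/2}$ for $m=\frac{2d}{2d-1}$. Let first $\varepsilon=1$. Uniformly in $|h|\le2$, the difference is $O(|x|^{1-d})$ for $|x|\le4$. For $|x|>4$ it equals $K(x+h)-K(x)=O(|x|^{-d})$. Its $L^m$ norm is therefore bounded, because $1<m<\frac d{d-1}$. For general $\varepsilon$, scaling produces the factor $\varepsilon^{1-d+d/m}=\varepsilon^{1/2}$.
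\end{proof}

\begin{thebibliography}{99}

\bibitem{CRT} T. Cavallazzi, A. Richard and M. Toma\v{s}evi\'c, Quantitative approximation of a Keller-Segel PDE by a branching moderately interacting particle system and suppression of blow-up, arXiv:2512.20504.

\bibitem{CHH} L. Chen, A. Holzinger and X. Huo, Quantitative convergence in relative entropy for a moderately interacting particle system on $\R^d$, arXiv:2311.01980.

\bibitem{CWW} L. Chen, Y. Wang and Z. Wang, Mean-field control for diffusion aggregation system with Coulomb interaction, arXiv:2407.12936.

\bibitem{CWZ} L. Chen, Y. Wang and V. Zhidkova, Optimal control for Kuramoto model: from many-particle Liouville equation to diffusive mean-field problem, arXiv:2504.09425.

\bibitem{CPZ} L. Corrias, B. Perthame and H. Zaag, Global solutions of some chemotaxis and angiogenesis systems in high space dimensions, \emph{Milan J. Math.} 72 (2004), 1--28.

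\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{FLO} F. Flandoli, M. Leimbach and C. Olivera, Uniform convergence of proliferating particles to the FKPP equation, \emph{J. Math. Anal. Appl.} 473 (2019), 27--52.

\bibitem{FS} M. Fornasier and F. Solombrino, Mean-field optimal control, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 1123--1152.

\bibitem{JW} P.-E. Jabin and Z. Wang, Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels, \emph{Invent. Math.} 214 (2018), 523--591.

\bibitem{JK} J. Jung and D. Kim, Optimal control of diffusive mean-field models for swarming particles on the sphere, arXiv:2606.28886.

\bibitem{K} T. Kato, Strong $L^p$-solutions of the Navier-Stokes equation in $\R^m$, with applications to weak solutions, \emph{Math. Z.} 187 (1984), 471--480.

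\bibitem{L} D. Lacker, Limit theory for controlled McKean-Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017), 1641--1672.

\bibitem{LP} D. Lazarovici and P. Pickl, A mean field limit for the Vlasov-Poisson system, \emph{Arch. Ration. Mech. Anal.} 225 (2017), 1201--1231.

\bibitem{LR} P. G. Lemari\'e-Rieusset, Small data in an optimal Banach space for the parabolic-parabolic and parabolic-elliptic Keller-Segel equations in the whole space, \emph{Adv. Differential Equations} 18 (2013), 1189--1208.

\bibitem{O} K. Oelschl\"ager, A law of large numbers for moderately interacting diffusion processes, \emph{Z. Wahrsch. Verw. Gebiete} 69 (1985), 279--322.

\bibitem{ORT} C. Olivera, A. Richard and M. Toma\v{s}evi\'c, Quantitative particle approximation of nonlinear Fokker-Planck equations with singular kernel, arXiv:2011.00537.

\bibitem{S} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

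\end{thebibliography}

\end{document}
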